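\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\BRF}{\mathcal{BRF}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Sharp Cost of Multiple Thresholds in the\\ Bernoulli Recycled Feasibility Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations are needed to check a probability constraint against many thresholds at once. The Bernoulli recycled feasibility procedure $\BRF$ runs one random walk per threshold, with all walks driven by the same data, until each has reached $H$ or $-H$. For one system, one constraint, and a fixed $H$, we prove that any finite set of thresholds requires on average at most $\kappa_H$ times as many observations as its hardest member alone, whatever the true probability $p$. The constant $\kappa_H$ is an explicit integral and is best possible for every $H$. It equals $2$ when $H=1$, and its supremum is $21\zeta(3)/\pi^2\approx2.558$. The proof uses an exact solution of the procedure run on all thresholds in $(0,1)$. Given the threshold at which the decision switches, the sample size is distributed as a sum of three independent gambler's ruin durations, and its overall mean is exactly $\kappa_HH^2/(2p(1-p))$. For $s$ arbitrarily dependent constraints, we obtain a factor of order $\log s$ that is again free of the number of thresholds.
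\end{abstract}

\section{Introduction}\label{sec:intro}

We study the sampling cost of feasibility determination when a constraint on a probability is subjective, meaning that several values of its threshold are of interest. For example, an inventory manager may want to know whether the yearly stockout probability of a policy is below 5\%. If she is unsure that 5\% is the right standard, she may ask the same question for 1\%, 2\%, \ldots, 20\%, or for a grid ten times finer. Each replication can be used for every threshold, but the simulation must continue until the slowest check ends. How much more can the whole list cost than the hardest question on it?

This question belongs to ranking and selection (R\&S). \citet{AK2010} and \citet{BK2010} give fully sequential indifference-zone procedures for constraints with fixed thresholds, and \citet{Zhou2022} introduce subjective constraints and recycle normal observations across thresholds. The closest work is that of \citet{Kim2026}, whose procedure $\BRF$ handles Bernoulli observations. It compares the simulation output with dummy Bernoulli variables, using a gambler's ruin rule of the kind studied by \citet{BKS1968}. \citet{Kim2026} show that the decisions are monotone in the threshold, so that the error analysis involves at most two thresholds per constraint. They compute the expected sample size for one threshold and estimate it by simulation for several.

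Their reduction to two thresholds does not extend to the sample size, because the last threshold to be decided is random and can be any member of the list. Adding the individual expectations gives a bound that grows with the length of the list. To our knowledge, neither the distribution of the sample size of $\BRF$ over all thresholds nor a comparison with the hardest threshold that holds for every list has been given.

Our contributions are the following, where (i)--(iii) concern one system with one constraint and a fixed boundary $H$: (i) we find the joint distribution of the decisions and the sample size when $\BRF$ is run on all thresholds in $(0,1)$ (Theorem~\ref{thm:law}); (ii) we show that the mean of this sample size is a multiple $\kappa_H$ of the mean for a threshold equal to the true probability, where $\kappa_H$ does not depend on that probability (Theorem~\ref{thm:mean}); (iii) we prove that $\kappa_H<21\zeta(3)/\pi^2$ is the smallest constant that bounds the ratio between the expected cost of a finite threshold set and that of its hardest member (Theorem~\ref{thm:main}); and (iv) we bound the corresponding ratio for several constraints (Theorem~\ref{thm:multi}).

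Two other areas are related. First, our method conditions on the random number that changes a decision. This idea is familiar from the formula of \citet{Russo1981} and from smoothed perturbation analysis \citep{GongHo1987}. Second, for large $H$ the walks resemble one Brownian motion with a varying drift, and the sample size resembles the time for which some line through the origin stays close to a Brownian path. Crossing probabilities for lines go back to \citet{Doob1949}; see also \citet{SY2011}. The length over which a line can approximate a random walk is studied in the analysis of learned indexes \citep{FLV2020,ChenZhang2026}. We claim no novelty for this diffusion limit or for its numerical constant. Our results concern the Bernoulli procedure itself, at every finite $H$ and for arbitrary threshold sets, and no approximation enters the proofs.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:all} treats the procedure on all thresholds, and Section~\ref{sec:sets} treats arbitrary finite sets. Section~\ref{sec:numbers} gives numerical values, and Section~\ref{sec:conclusion} concludes. Two elementary estimates are proved in Appendices~\ref{app:kappa} and~\ref{app:g}.

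\section{Problem and Notation}\label{sec:problem}

Section~\ref{subsec:procedure} describes the procedure and its sample sizes. Section~\ref{subsec:single} collects the facts that we need about one threshold.

\subsection{Procedure and Sample Sizes}\label{subsec:procedure}

Until Section~\ref{subsec:multi}, there is one system with one constraint. Its true probability is $p\in(0,1)$, and we write $q=1-p$ and $\delta=p-q$.

\begin{assumption}\label{ass}
The observations $Y_1,Y_2,\ldots$ are Bernoulli with mean $p$, the random numbers $U_1,U_2,\ldots$ are uniform on $(0,1)$, and all of these variables are independent.
\end{assumption}

Fix an integer $H\ge1$. For a threshold $h\in(0,1)$, let
\[
S_n(h)=\sum_{j=1}^n\bigl(Y_j-\I(U_j\le h)\bigr),\qquad \tau(h)=\min\{n:|S_n(h)|=H\},\qquad m(h)=\E[\tau(h)].
\]
Procedure $\BRF$ declares the system feasible for $h$ if this walk stops at $-H$, and infeasible if it stops at $H$. For a nonempty finite set $T\subset(0,1)$, define
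\[
N(T)=\max_{h\in T}\tau(h),\qquad m(T)=\max_{h\in T}m(h),\qquad N^*=\sup_{0<h<1}\tau(h).
\]
Thus $N(T)$ is the number of observations that $\BRF$ takes for $T$, and $m(T)$ is the expected number for the hardest member of $T$. Throughout, we use
\[
L=2H-1,\qquad c=1-\frac1{2H},\qquad \kappa=\frac{21\zeta(3)}{\pi^2}=2.55767\ldots.
\]

\begin{remark}
All comparisons are made at the same $H$. \citet{Kim2026} choose $H$ from the indifference zone and an error allowance. They halve the allowance when a constraint has more than one threshold, but further thresholds do not change $H$.
\end{remark}

\subsection{A Single Threshold}\label{subsec:single}

The walk $S(h)$ moves up with probability $a=p(1-h)$, moves down with probability $b=qh$, and otherwise stays in place. We call any walk with these probabilities an \emph{$h$-walk}. Set
\[
\mu=\tfrac12\log(b/a),\qquad u=\tanh H\mu,\qquad D=pe^{\mu}+qe^{-\mu}=\cosh\mu+\delta\sinh\mu .
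\]
Then $h\mapsto u$ is an increasing bijection from $(0,1)$ to $(-1,1)$, and
\begin{equation}\label{eq:param}
h=\frac{pe^\mu}{D},\quad 1-h=\frac{qe^{-\mu}}{D},\quad \sqrt{ab}=\frac{pq}{D},\quad h-p=\frac{2pq\sinh\mu}{D},\quad \frac{du}{dh}=\frac{HD}{2\sqrt{ab}\cosh^2H\mu}.
\end{equation}

For $0<z\le1$, define $\gamma\ge0$ by $2\sqrt{ab}\cosh\gamma=z^{-1}-1+a+b$, so that $\gamma=|\mu|$ when $z=1$. Formulas at $\gamma=0$ or $\mu=0$ are read as limits. Suppose that an $h$-walk starts at an integer $y\in[y_0,y_1]$ and stops at $y_0$ or $y_1$. The generating functions of its duration, restricted to stopping at $y_1$ and at $y_0$ respectively, are
\begin{equation}\label{eq:ruin}
e^{-(y_1-y)\mu}\frac{\sinh((y-y_0)\gamma)}{\sinh((y_1-y_0)\gamma)}
\qquad\text{and}\qquad
e^{(y-y_0)\mu}\frac{\sinh((y_1-y)\gamma)}{\sinh((y_1-y_0)\gamma)} .
\end{equation}
These are the solutions of the first-step equations; see \citet[Chapter XIV]{Feller1968}. Together with Wald's identity, they give
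\begin{equation}\label{eq:single}
\varphi:=\E[z^{\tau(h)}]=\frac{\cosh H\mu}{\cosh H\gamma},\qquad
m(h)=\frac{Hu}{h-p}=\frac{Hu(\coth\mu+\delta)}{2pq},\qquad m(p)=\frac{H^2}{2pq}.
\end{equation}
The maximum of $m$ is not at $h=p$ unless $p=1/2$, but $m$ is always unimodal.

\begin{lemma}\label{lem:level}
For every $t>0$, the set $\{h\in(0,1):m(h)>t\}$ is an open interval, possibly empty.
\end{lemma}

\begin{proof}
With $\rho=e^{2\mu}$, Equation~\eqref{eq:single} becomes $m(h)=H(p\rho+q)(1+\rho+\cdots+\rho^{H-1})/[pq(1+\rho^H)]$. Hence $m(h)>t$ if and only if
\[
Q(\rho):=p(H-tq)\rho^H+H\sum_{j=1}^{H-1}\rho^j+q(H-tp)>0 .
\]
Suppose that $Q(\rho_1)>0\ge Q(\rho_2)$ and $Q(\rho_3)>0$ for some $0<\rho_1<\rho_2<\rho_3$. Then $Q$ has at least two zeros in $(\rho_1,\rho_3)$, counted with multiplicity. By Descartes' rule, $Q$ has at most two positive zeros, and it has two only if both extreme coefficients are negative. In that case $Q(0)<0$ gives a third zero in $(0,\rho_1)$, a contradiction.
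\end{proof}

\section{Sample Size for All Thresholds}\label{sec:all}

We now run $\BRF$ on every threshold in $(0,1)$. Section~\ref{subsec:jumps} describes the random function $\tau(\cdot)$ through its jumps, and Section~\ref{subsec:law} derives the distribution and mean of $N^*$.

\subsection{Jumps of the Stopping Time}\label{subsec:jumps}

The first lemma uses the monotonicity observed by \citet[Lemma 2]{Kim2026}.

\begin{lemma}\label{lem:shape}
Almost surely, $N^*$ is finite, $\tau(\cdot)$ is a right-continuous step function whose jumps are among $U_1,\ldots,U_{N^*}$, and there is a point $h^*\in\{U_1,\ldots,U_{N^*}\}$ such that the system is declared feasible exactly for $h\ge h^*$. Moreover, $\tau$ is nondecreasing on $(0,h^*)$ and nonincreasing on $[h^*,1)$. In particular, $N^*=\max\{\tau(h^*-),\tau(h^*)\}$.
\end{lemma}

\begin{proof}
A run of $2H$ indices with $Y_j=1$ and $U_j>1/2$ stops all walks with $h\le1/2$. A run with $Y_j=0$ and $U_j\le1/2$ stops the others. Hence $N^*<\infty$, and $\tau(h)$ and the decision depend on $h$ only through $\I(U_j\le h)$ for $j\le N^*$. The system is declared infeasible for thresholds below all of these $U_j$, and feasible for thresholds above them.

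If $h<h'$, then $S_n(h)\ge S_n(h')$ for all $n$. So if $S(h)$ stops at $-H$, then $S(h')$ stops there no later, and if $S(h')$ stops at $H$, then $S(h)$ stops there no later. The remaining claims follow.
\end{proof}

Call $h$ a \emph{rise} if $\tau(h)>\tau(h-)$ and a \emph{fall} if $\tau(h)<\tau(h-)$. The $U_j$ are almost surely distinct, so at $h=U_n$ we have
\begin{equation}\label{eq:pair}
S_j(h-)=S_j(h)+\I(j\ge n).
\end{equation}
If $\tau(h)<n$, the two walks stop together. Otherwise they move in parallel from time $n$ until the first time $\nu(h)\ge n$ at which $S(h)\in\{-H,H-1\}$. There are then two possibilities.
\begin{itemize}
\item If $S(h)$ is at $H-1$, then $S(h-)$ stops at $H$ and $h$ is a rise.
\item If $S(h)$ is at $-H$, then it stops, $S(h-)$ is at $-(H-1)$, and $h$ is a fall.
\end{itemize}
In either case, let $R(h)$ be the path of the surviving walk from time $\nu(h)$ until it stops.

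Let $A_+(y)$ and $A_-(y)$ be the two expressions in~\eqref{eq:ruin} for $y_0=-H$ and $y_1=H-1$, and define
\[
\Lambda=\frac{H\tanh H\gamma}{2\sqrt{ab}\sinh\gamma},\qquad \Pi_\pm=\Lambda\,[\,pA_\pm(0)+qA_\pm(-1)\,].
\]

\begin{lemma}\label{lem:jumps}
Let $\mathcal J_+$ be the set of rises and $\mathcal J_-$ the set of falls. For $0<z\le1$ and measurable $F\ge0$,
\[
\E\Bigl[\sum_{h\in\mathcal J_\pm}z^{\nu(h)}F(h,R(h))\Bigr]=\int_0^1\Pi_\pm\,\E[F(h,R_\pm^h)]\,dh ,
\]
where $R^h_\pm$ is an $h$-walk started at $\pm(H-1)$ and stopped on reaching $\{-H,H\}$.
\end{lemma}

\begin{proof}
Write the sum as a sum over $n$ with $h=U_n$, and condition the $n$th term on $U_n=h$. The $n$th step of $S(h)$ is then $Y_n-1$, and its other steps are independent steps of an $h$-walk. By the strong Markov property at times $n$ and $\nu(h)$, the formula holds with $\Pi_\pm$ replaced by
\begin{equation}\label{eq:greensum}
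\sum_{|x|<H}G(x)\,[\,pA_\pm(x)+qA_\pm(x-1)\,],\qquad G(x)=\sum_{n\ge1}z^n\Pr\bigl(S_{n-1}(h)=x,\ \tau(h)\ge n\bigr).
\end{equation}
The function $G$ is the unique solution of
\[
(z^{-1}-1+a+b)G(x)-aG(x-1)-bG(x+1)=\I(x=0)\quad(|x|<H),\qquad G(\pm H)=0 ,
\]
and substitution shows that
\[
G(x)=\frac{e^{-\mu x}\sinh((H-|x|)\gamma)}{2\sqrt{ab}\,\sinh\gamma\,\cosh H\gamma}.
\]
For $\gamma>0$, the bracket in~\eqref{eq:greensum} has the form $f(x)=e^{\mu x}[f(0)\cosh\gamma x+C\sinh\gamma x]$ for a constant $C$. The $\sinh$ term cancels between $x$ and $-x$. Also,
\[
\sum_{|x|<H}\sinh((H-|x|)\gamma)\cosh\gamma x=\sinh H\gamma+\sum_{x=1}^{H-1}\bigl[\sinh H\gamma+\sinh((H-2x)\gamma)\bigr]=H\sinh H\gamma .
\]
Therefore $\sum_xG(x)f(x)=\Lambda f(0)=\Pi_\pm$. The case $\gamma=0$ occurs for at most one $h$.
\end{proof}

\subsection{Distribution and Mean}\label{subsec:law}

Let $\tau'(h)$ be the duration of an $h$-walk that starts at $-1$ with probability $h$, starts at $0$ otherwise, and stops at $-H$ or $H-1$. When $H=1$, we have $\tau'(h)=0$.

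\begin{theorem}\label{thm:law}
Under Assumption~\ref{ass}, the value of $u$ at $h^*$ is uniform on $(-1,1)$. Given $h^*=h$, the sample size $N^*$ has the distribution of
\[
\tau_1(h)+\tau_2(h)+\tau'(h),
\]
where the three terms are independent and $\tau_1(h)$ and $\tau_2(h)$ have the unconditional distribution of $\tau(h)$.
\end{theorem}

\begin{proof}
The point $h^*$ is the only threshold at which the two walks in~\eqref{eq:pair} reach different decisions. It is therefore the only jump whose surviving walk crosses to the opposite boundary, and that walk stops at time $N^*$. By~\eqref{eq:ruin}, the generating function for crossing from $\pm(H-1)$ to $\mp H$ is $C_\pm=e^{\pm L\mu}\sinh\gamma/\sinh2H\gamma$. For measurable $\psi\ge0$, Lemma~\ref{lem:jumps} gives
\[
\E[\psi(h^*)z^{N^*}]=\int_0^1\psi(h)\,(\Pi_+C_++\Pi_-C_-)\,dh .
\]

Let $B_\pm=hA_\pm(-1)+(1-h)A_\pm(0)$, so that $B_++B_-=\E[z^{\tau'(h)}]$. From~\eqref{eq:ruin},
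\[
e^{\pm L\mu}A_\pm(0)=e^{\mu}A_\mp(-1),\qquad e^{\pm L\mu}A_\pm(-1)=e^{-\mu}A_\mp(0).
\]
By~\eqref{eq:param}, it follows that $e^{\pm L\mu}[pA_\pm(0)+qA_\pm(-1)]=DB_\mp$, and hence
\begin{equation}\label{eq:key}
\Pi_\pm C_\pm=\frac{HD}{4\sqrt{ab}\cosh^2H\gamma}\,B_\mp=\frac12\,\frac{du}{dh}\,\varphi^2B_\mp .
\end{equation}
Thus $\E[\psi(h^*)z^{N^*}]=\frac12\int_{-1}^1\psi(h)\,\varphi^2\,\E[z^{\tau'(h)}]\,du$. Taking $z=1$ proves the first claim, and general $z$ proves the second.
\end{proof}

\begin{remark}
The first claim says that the log odds of $h^*$ equal those of $p$ plus a logistic error with scale $1/H$. This marginal law also follows from the absorption probability in \citet{Kim2026}; the conditional law of $N^*$ is the new part. For estimators designed to have a parameter-free error distribution or guaranteed accuracy for log odds, see \citet{Huber2017} and \citet{Mendo2025}, respectively.
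\end{remark}

\begin{theorem}\label{thm:mean}
Under Assumption~\ref{ass}, for every $p\in(0,1)$,
\begin{equation}\label{eq:kappa}
\E[N^*]=\kappa_H\,\frac{H^2}{2pq},\qquad\text{where}\quad
\kappa_H=\frac1H\int_0^1\bigl[(2+c)\,u\coth\mu+c\,u\coth L\mu-1\bigr]\,du
\end{equation}
and $\mu=H^{-1}\artanh u$.
\end{theorem}

\begin{proof}
Let $\chi$ be the value of $B_-$ at $z=1$, which is the probability that the walk defining $\tau'(h)$ stops at $-H$. By~\eqref{eq:ruin} and~\eqref{eq:param},
\begin{equation}\label{eq:chi}
\chi=\frac{e^{L\mu}-he^{-\mu}-(1-h)e^{\mu}}{2\sinh L\mu}=\frac12+\frac{\cosh L\mu-1/D}{2\sinh L\mu}.
\end{equation}
Wald's identity gives $(h-p)\E[\tau'(h)]=L(\chi-\frac12)-(h-\frac12)$. Since $D(2h-1)=\sinh\mu+\delta\cosh\mu$,
\[
2pq\,\E[\tau'(h)]=\frac{L(\cosh\mu\cosh L\mu-1)}{2\sinh\mu\sinh L\mu}-\frac12+\frac\delta2(L\coth L\mu-\coth\mu).
\]
We have $\cosh\mu\cosh L\mu-1=u\sinh((L+1)\mu)-\sinh\mu\sinh L\mu$, so the first two terms add up to $\frac L2u(\coth\mu+\coth L\mu)-H$. Theorem~\ref{thm:law} and~\eqref{eq:single} now give
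\[
2pq\,\E[N^*\mid h^*=h]=H\bigl[(2+c)u\coth\mu+cu\coth L\mu-1\bigr]+\delta\Bigl[2Hu+\tfrac12(L\coth L\mu-\coth\mu)\Bigr].
\]
Both brackets are bounded. The first is even in $u$ and the second is odd, so averaging over $u\in(-1,1)$ proves the result.
\end{proof}

For $H=1$, we have $u\coth\mu=1$, and so $\kappa_1=2$. The next lemma, proved in Appendix~\ref{app:kappa}, locates the other constants.

\begin{lemma}\label{lem:kappa}
Let $\eta=\kappa/6+1/3=0.75961\ldots$. For $H\ge2$,
\begin{equation}\label{eq:kappabounds}
\frac52-\frac5{8H}\ \le\ \kappa-\frac\eta H+\frac1{14H^2}\ \le\ \kappa_H\ \le\ \kappa-\frac\eta H+\frac1{2H^2}\ \le\ \kappa-\frac1{2H}.
\end{equation}
In particular, $2\le\kappa_H<\kappa$ for all $H\ge1$, and $\kappa_H\to\kappa$ as $H\to\infty$.
\end{lemma}

\section{Sample Size for Arbitrary Threshold Sets}\label{sec:sets}

Theorem~\ref{thm:mean} gives $\E[N(T)]\le\kappa_Hm(p)$, which is a poor bound when all thresholds are far from $p$. Section~\ref{subsec:one} shows that $m(p)$ can be replaced by $m(T)$ with no loss in the constant. Section~\ref{subsec:multi} treats several systems and constraints.

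\subsection{Single System and Constraint}\label{subsec:one}

The substitution $(Y_j,U_j,h)\mapsto(1-Y_j,1-U_j,1-h)$ negates the walks and $\mu$, and it exchanges $p$ with $q$ and rises with falls. It almost surely preserves $N(T)$. We may therefore assume that $\delta\ge0$.

In this subsection, $u\in[0,1)$ and $\mu=H^{-1}\artanh u$. Let $h_+(u)\ge p$ and $h_-(u)\le p$ be the thresholds that correspond to $u$ and $-u$. Define
\begin{equation}\label{eq:mpm}
m_\pm(u)=\frac{m(h_\pm(u))}{m(p)}=\frac{u(\coth\mu\pm\delta)}{H},
\end{equation}
and let $g_\pm=\chi_\pm\,\omega$, where
\[
\chi_\pm=\frac12+\frac{\cosh L\mu-(\cosh\mu\pm\delta\sinh\mu)^{-1}}{2\sinh L\mu},\qquad
\omega=\frac1{2Hu}\sum_{j=1}^{L}(1-e^{-2j\mu}).
\]
We first compute the cost of all thresholds beyond a given one.

\begin{lemma}\label{lem:side}
For $0\le v<1$, let $N_+(v)=\max_{h\ge h_+(v)}\tau(h)$ and $N_-(v)=\max_{h\le h_-(v)}\tau(h)$. Then
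\[
\frac{\E[N_\pm(v)]}{m(p)}=m_\pm(v)+V_\pm(v),\qquad\text{where}\quad V_\pm(v)=\int_v^1m_\pm g_\pm\,du .
\]
Moreover, $V_+(0)+V_-(0)=\kappa_H-1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shape}, $N_+(v)-\tau(h_+(v))$ is the total size of the rises above $h_+(v)$. The size of a rise is the duration of the surviving walk, which starts at $H-1$. Let $r$ be the probability that this walk stops at $-H$. Then $r$ is the value of $C_+$ at $z=1$, so $1/r=\sum_{j=0}^Le^{-2j\mu}$. By Wald's identity, the mean duration is $(2Hr-1)/(h-p)$.

At $z=1$, Equations~\eqref{eq:key} and~\eqref{eq:chi} give $\Pi_+r\,dh=\frac12\chi_+\,du$. By Lemma~\ref{lem:jumps}, the expected total size of the rises is thus the integral of
\[
\Pi_+\frac{2Hr-1}{h-p}\,dh=\frac{H}{h-p}\,\chi_+\Bigl(1-\frac1{2Hr}\Bigr)du=m(h)\,\chi_+\omega\,du .
\]
This proves the formula for $N_+$, and the formula for $N_-$ follows by symmetry. Finally, Lemma~\ref{lem:shape} gives $N^*=N_+(0)+N_-(0)-\tau(p)$, so the last claim follows from Theorem~\ref{thm:mean}.
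\end{proof}

The following bounds on the weights are proved in Appendix~\ref{app:g}.

\begin{lemma}\label{lem:g}
Let $\delta\ge0$ and $\bar g=(g_++g_-)/2$. For $0<u<1$,
\[
0\le g_-\le g_+\qquad\text{and}\qquad c-\frac{u}{2(1+u)}\le\bar g\le c .
\]
\end{lemma}

Next, we bound from below the number of observations shared by two thresholds on opposite sides of $p$.

\begin{lemma}\label{lem:min}
Let $h_1=p-d_-$ and $h_2=p+d_+$ be thresholds with $d_\pm\ge0$, and let $\sigma=\min\{\tau(h_1),\tau(h_2)\}$. Then
\[
\E[\sigma]\ge\frac{H^2}{2pq+(H-q)d_-+(H-p)d_+}.
\]
\end{lemma}

\begin{proof}
Write $X_n=S_n(h_1)$ and $X'_n=S_n(h_2)$. Since $X_n\ge X_n'$, the time $\sigma$ is the first $n$ with $X_n=H$ or $X'_n=-H$. The process $W_n=(H-X_n)(H+X'_n)$ therefore starts at $H^2$, is bounded up to time $\sigma$, and vanishes at $\sigma$. The product of the increments of $X$ and $X'$ has mean $p(1-h_2)+qh_1=2pq-pd_+-qd_-$. Hence the conditional mean of $W_n-W_{n+1}$ given the past is
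\[
2pq+(H-q)d_-+(H-p)d_+-d_+X_n+d_-X'_n .
\]
Summing over $n<\sigma$ and taking expectations, we see that it suffices to prove, for every $n$,
\begin{equation}\label{eq:signs}
\E[X_n\I(\sigma>n)]\ge0\qquad\text{and}\qquad\E[X'_n\I(\sigma>n)]\le0 .
\end{equation}
The second inequality follows from the first by exchanging successes and failures, so we prove the first.

When $X$ moves by $1$, $0$, or $-1$, the step of $X'$ lies in $\{0,1\}$, $\{-1,0\}$, or $\{-1\}$, respectively. Given $X$, the steps of $X'$ are independent, and each has a law that depends only on the simultaneous step of $X$. We can therefore realize the pair as
\begin{equation}\label{eq:represent}
X'_j=Z(n_j^+)-Z'(n_j^0)-n_j^- ,
\end{equation}
where $n_j^+,n_j^0,n_j^-$ count the up, zero, and down steps of $X$ by time $j$. Here $Z$ and $Z'$ are partial sums of i.i.d.\ Bernoulli variables, independent of $X$ and of each other. Note also that $\sigma>n$ if and only if $|X_j|<H$ and $X'_j>-H$ for all $j\le n$.

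Fix $x>0$. Reflection after the last visit to zero is a bijection from the length-$n$ paths of $X$ in $(-H,H)$ that end at $-x$ to those that end at $x$. It multiplies the probability of a path by $[p(1-h_1)/(qh_1)]^x\ge1$. It preserves every $n_j^0$ and does not decrease any $X_j$, so it does not decrease $n_j^+$ or increase $n_j^-$. By~\eqref{eq:represent}, with $Z$ and $Z'$ held fixed, it does not decrease any $X'_j$. Hence $\Pr(X_n=x,\sigma>n)\ge\Pr(X_n=-x,\sigma>n)$, which proves~\eqref{eq:signs}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $H\ge1$, every $p\in(0,1)$, and every nonempty finite $T\subset(0,1)$,
\[
\E\Bigl[\max_{h\in T}\tau(h)\Bigr]\le\kappa_H\max_{h\in T}\E[\tau(h)] .
\]
For each $H$, no smaller constant is valid for all $p$ and $T$.
\end{theorem}

\begin{proof}
We begin with sharpness. Let $p=1/2$ and $T_n=\{j2^{-n}:0<j<2^n\}$. Since $\tanh H\mu\le H\tanh\mu$, Equation~\eqref{eq:mpm} gives $m(T_n)=m(p)$. By Lemma~\ref{lem:shape}, $N(T_n)$ increases to $N^*$. Thus $\E[N(T_n)]/m(T_n)\to\kappa_H$ by Theorem~\ref{thm:mean}.

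For the inequality, let $M=m(T)/m(p)$. If $M\ge1$, the result follows from $N(T)\le N^*$. Suppose that $M<1$. By Lemma~\ref{lem:level}, $\{h:m(h)>m(T)\}$ is an open interval that contains $p$ and no point of $T$. Write it as $(h_-(u_-),h_+(u_+))$, where $h_-(1)=0$ and $h_+(1)=1$. Since $m_-\le m_+$ and $T$ is nonempty, we have $0<u_-\le u_+\le1$ and $u_-<1$.

If $u_+=1$, then $N(T)\le N_-(u_-)$, and Lemmas~\ref{lem:side} and~\ref{lem:g} give $\E[N(T)]/m(p)\le(1+c)M\le\kappa_HM$. This covers $H=1$, for which $m_+\ge1$. From now on, $u_+<1$ and $H\ge2$, so that $c\ge3/4$ and $m_\pm(u_\pm)=M$.

Let $\Sigma=u_++u_-$, $\tau_\pm=\tau(h_\pm(u_\pm))$, and $\sigma=\min\{\tau_+,\tau_-\}$. By~\eqref{eq:single}, the two endpoints are at distances $d_\pm=2pq\,u_\pm/(HM)$ from $p$. Because $p\ge q$ and $d_+\ge d_-$, we have $pd_++qd_-\ge(d_++d_-)/2$. Lemma~\ref{lem:min} then gives $\E[\sigma]/m(p)\ge M/(M+c\Sigma)$. Also,
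\[
N(T)\le\max\{N_+(u_+),N_-(u_-)\}\le N_+(u_+)+N_-(u_-)-\sigma .
\]
With $V=V_+(u_+)+V_-(u_-)$, Lemma~\ref{lem:side} yields
\begin{equation}\label{eq:master}
\frac{\E[N(T)]}{m(p)}\le2M+V-\frac{M}{M+c\Sigma}.
\end{equation}

\medskip\noindent\textbf{Case 1: $\Sigma\ge1$.}
We have $m_\pm\le M$ on $[u_\pm,1)$. Since $u_-\le u_+$, Lemma~\ref{lem:g} gives
\[
V\le M\Bigl[\int_{u_-}^{u_+}g_-\,du+2\int_{u_+}^1\bar g\,du\Bigr]\le cM(2-\Sigma).
\]
The function $x+1/(1+x)$ is increasing for $x\ge0$. Hence~\eqref{eq:master} implies
\[
\frac{\E[N(T)]}{m(T)}\le2+2c-c\Sigma-\frac1{1+c\Sigma}\le2+c-\frac1{1+c}\le\frac52-\frac5{8H}\le\kappa_H .
\]
The third inequality bounds a concave function of $c$ by its tangent at $c=1$, and the fourth is from Lemma~\ref{lem:kappa}.

\medskip\noindent\textbf{Case 2: $\Sigma<1$.}
We first show that $M$ is close to one. The power series of $\artanh$ gives $\artanh u\le u+u^3/[3(1-u^2)]$, and so
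\[
\frac{\coth\mu}{H}\ge\frac1{\artanh u}\ge\frac1u-\frac{u}{3-2u^2}\ge\frac1u-\frac{u+2u^3}{3}.
\]
Divide the equations $m_\pm(u_\pm)=M$ by $u_\pm$ and add them. The terms in $\delta$ cancel, and we obtain
\[
(1-M)\Bigl(\frac1{u_+}+\frac1{u_-}\Bigr)\le\frac{\Sigma+2(u_+^3+u_-^3)}{3}.
\]
Write $u_+u_-=\xi\Sigma^2$, where $0<\xi\le1/4$. Then
\begin{equation}\label{eq:M}
1-M\le\frac{\xi\Sigma^2}{3}\bigl[1+2\Sigma^2(1-3\xi)\bigr]\le\xi(1-2\xi)\Sigma^2\le\frac{\Sigma^2}{8},\qquad\text{and so}\quad M\ge\frac78 .
\end{equation}

Next, $m_\pm\ge M$ on $[0,u_\pm]$, so Lemma~\ref{lem:side} gives $V\le\kappa_H-1-MJ$, where
\[
J=\int_0^{u_+}g_+\,du+\int_0^{u_-}g_-\,du\ge\int_0^{u_+}\bar g\,du+\int_0^{u_-}\bar g\,du\ge c\Sigma-\int_0^\Sigma\frac{u\,du}{2(1+u)}\ge c\Sigma-\frac{\Sigma^2}{2(2+\Sigma)}.
\]
Here we used Lemma~\ref{lem:g} and the fact that $u/(1+u)$ is increasing and concave. Since $(2+\Sigma)/(1+c\Sigma)$ decreases in $\Sigma$ and $3c^2/(1+c)>1/2$,
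\begin{equation}\label{eq:J}
J+\frac1{1+c\Sigma}-1\ge\frac{\Sigma^2}{2+\Sigma}\Bigl[\frac{c^2(2+\Sigma)}{1+c\Sigma}-\frac12\Bigr]\ge\Bigl(\frac{c^2}{1+c}-\frac16\Bigr)\Sigma^2 .
\end{equation}
Furthermore, $M\ge7/8$ and $c\Sigma\le1$ imply
\[
\frac{M}{M+c\Sigma}=\frac{M}{1+c\Sigma}+\frac{M(1-M)}{(M+c\Sigma)(1+c\Sigma)}\ge\frac{M}{1+c\Sigma}+\frac7{30}(1-M).
\]
Substituting these bounds into~\eqref{eq:master} gives
\[
\frac{\E[N(T)]}{m(p)}-\kappa_HM\le\Bigl(\kappa_H-\frac{37}{30}\Bigr)(1-M)-M\Bigl(J+\frac1{1+c\Sigma}-1\Bigr).
\]
By Lemma~\ref{lem:kappa}, $\kappa_H-37/30\le\kappa-1+c-37/30<c+1/3$. By~\eqref{eq:M} and~\eqref{eq:J}, the right side is therefore at most
\[
\Bigl(c+\frac13\Bigr)\frac{\Sigma^2}{8}-\frac78\Bigl(\frac{c^2}{1+c}-\frac16\Bigr)\Sigma^2=\frac{(3-4c)(1+3c)}{16(1+c)}\,\Sigma^2\le0 .\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} and Lemma~\ref{lem:kappa} give the following corollary.

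\begin{corollary}
For one system with one constraint, the supremum of $\E[N(T)]/m(T)$ over all $H$, $p$, and nonempty finite $T$ is $21\zeta(3)/\pi^2$.
\end{corollary}

\subsection{Multiple Systems and Constraints}\label{subsec:multi}

A system with several constraints is simulated until all of them are decided. To control the resulting maximum, we use an exponential moment bound that does not depend on the size of $T$.

\begin{lemma}\label{lem:mgf}
Under Assumption~\ref{ass}, $\E[e^{wN(T)}]\le3\,(1-w\,m(T))^{-3}$ for $0\le w<1/m(T)$.
\end{lemma}

\begin{proof}
Fix $h$ and put $z=1/(1-w)$, so that $\cosh\gamma=(a+b-w)/(2\sqrt{ab})$. The function $\cosh H\gamma$ is a Chebyshev polynomial in $\cosh\gamma$, with all zeros in $(-1,1)$. Since $a+b\ge2\sqrt{ab}$, Equation~\eqref{eq:single} gives
\[
\E[z^{\tau(h)}]=\prod_{j=1}^H(1-w/\lambda_j)^{-1}\qquad(w\le0)
\]
for some $\lambda_j>0$, as is usual for birth--death passage times \citep{Keilson1979}. Differentiating at $w=0$ shows that $\sum_j1/\lambda_j=m(h)$. A power series with nonnegative coefficients is singular at its radius of convergence, so the identity extends to $0\le w<1/m(h)$. On this range, $\E[e^{w\tau(h)}]\le\E[z^{\tau(h)}]\le(1-w\,m(h))^{-1}$. The same bound holds for $\tau'(h)$, whose stopping boundaries are no farther from its starting point than those of $\tau(h)$.

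Let $O=\{h:m(h)>m(T)\}$, which is an interval disjoint from $T$ by Lemma~\ref{lem:level}. If $h^*\notin O$, we use $N(T)\le N^*$. By Theorem~\ref{thm:law}, this event contributes at most $(1-w\,m(T))^{-3}$. If $h^*\in O$, Lemma~\ref{lem:shape} shows that $N(T)$ is attained at one of the at most two members of $T$ adjacent to $O$. This event contributes at most $2(1-w\,m(T))^{-1}$.
\end{proof}

Now consider $k$ systems and $s$ constraints, where constraint $\ell$ has boundary $H_\ell$ and a nonempty finite threshold set $T_\ell$. Let $N_{i\ell}$ and $m_{i\ell}$ be the quantities $N(T_\ell)$ and $m(T_\ell)$ for system $i$ and constraint $\ell$. The total number of replications is ${\rm OBS}=\sum_i\max_\ell N_{i\ell}$.

\begin{theorem}\label{thm:multi}
Suppose that Assumption~\ref{ass} holds for each system and constraint, with arbitrary dependence between systems and between constraints. Then
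\[
\sum_{i=1}^k\max_\ell m_{i\ell}\le\E[{\rm OBS}]\le\sum_{i=1}^k\min\Bigl\{\sum_{\ell=1}^s\kappa_{H_\ell}m_{i\ell},\ 2\log(24s)\max_\ell m_{i\ell}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The lower bound is immediate, and the first upper bound follows from Theorem~\ref{thm:main}. For the second, take $w=1/(2\max_\ell m_{i\ell})$. Jensen's inequality and Lemma~\ref{lem:mgf} give $\exp(w\,\E[\max_\ell N_{i\ell}])\le\sum_\ell\E[e^{wN_{i\ell}}]\le24s$.
\end{proof}

\begin{remark}
The order $\log s$ cannot be improved in general. If the observations for different constraints are independent, with $H_\ell=1$, true probability $1/2$, and $T_\ell=\{1/2\}$, then $N_{i1},\ldots,N_{is}$ are independent geometric variables with mean $2$. Thus adding equally hard constraints can raise the cost without bound, whereas adding equally hard thresholds cannot.
\end{remark}

\section{Numerical Illustration}\label{sec:numbers}

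Table~\ref{tab} evaluates~\eqref{eq:kappa} and~\eqref{eq:kappabounds} at the values of $H$ and $p$ in the stopping-time study of \citet[Section 5.1]{Kim2026}. The entries come from the formulas and are not simulation estimates. For instance, when $H=17$ and $p=0.15$, the single threshold $0.15$ takes about 1133 observations on average, and no list of thresholds takes more than 2851 on average.

\begin{table}[h!]
\centering
\caption{Expected sample sizes for the threshold $h=p$ and for all thresholds. Intervals are rounded outward.}\label{tab}
\begin{tabular}{cc|cc|cc}
\toprule
& & \multicolumn{2}{c|}{$p=0.15$} & \multicolumn{2}{c}{$p=0.5$}\\
$H$ & $\kappa_H$ & $m(p)$ & $\E[N^*]$ & $m(p)$ & $\E[N^*]$\\
\midrule
8 & $[2.463,\,2.471]$ & 251.0 & $[618,\,621]$ & 128 & $[315,\,317]$\\
17 & $[2.513,\,2.515]$ & 1133.3 & $[2848,\,2851]$ & 578 & $[1452,\,1454]$\\
\bottomrule
\end{tabular}
\end{table}

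\section{Conclusion}\label{sec:conclusion}

For one system, one constraint, and a fixed boundary $H$, the expected sample size of $\BRF$ is within a factor $\kappa_H<2.558$ of that of the hardest threshold considered, and this factor is sharp for each $H$. Consequently, thinning a threshold grid while keeping its hardest member saves less than 61\% of the expected number of observations. Larger savings at the same $H$ require dropping the hard thresholds themselves. These results describe $\BRF$ and do not assert that it is optimal among feasibility procedures. For several constraints, we have determined the order of the worst-case factor but not its exact value.

\appendix

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

Put $x=\artanh u=H\mu$ and $K=\int_0^1(u/x)\,du$. Integration by parts gives
\[
K=\int_0^\infty\frac{\tanh x}{x\cosh^2x}\,dx=\frac14\int_{-\infty}^\infty\frac{\tanh^2x}{x^2}\,dx .
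\]
The last integrand has residue $-2/x_j^3$ at $x_j=\mathrm i\pi(j+\frac12)$ for $j\ge0$. Integrate over the rectangles with corners $\pm n\pi$ and $\pm n\pi+\mathrm in\pi$, on which $\tanh$ is uniformly bounded. Letting $n\to\infty$, we obtain $K=\pi^{-2}\sum_{j\ge0}(j+\frac12)^{-3}=7\zeta(3)/\pi^2=\kappa/3$.

The function $(\coth y-1/y)/y=\sum_{j\ge1}2/(y^2+j^2\pi^2)$ decreases from $1/3$ on $y>0$. Hence
\[
\frac{\coth x-1/x}{H}\le\coth\mu-\frac1\mu\le\frac{x}{3H}.
\]
Multiply by $u/H$ and integrate. Since $u\coth x=1$ and $\int_0^1ux\,du=1/2$,
\[
K+\frac{1-K}{H^2}\le\frac1H\int_0^1u\coth\mu\,du\le K+\frac1{6H^2}.
\]
Next, $L\mu=2cx$. Because $\coth y$ decreases and $y\coth y$ increases, we have $c\coth2x\le c\coth L\mu\le\coth2x$. Also, $\int_0^1u\coth2x\,du=\int_0^1\frac12(1+u^2)\,du=2/3$. Substitution into~\eqref{eq:kappa} gives
\[
\kappa-\frac\eta H+\frac{(2+c)(1-K)-1/3}{H^2}\le\kappa_H\le\kappa-\frac\eta H+\frac{2+c}{6H^2}.
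\]
For $H\ge2$, we have $11/4\le2+c\le3$. Together with $1-K>0.1474$, this proves the two inner inequalities in~\eqref{eq:kappabounds}. The last inequality holds because $\eta>3/4$. The first follows from $0.0576-0.1347/H+1/(14H^2)>0$, which holds for $H=2$ by direct evaluation and for $H\ge3$ even without its last term. \qed

\section{Proof of Lemma~\ref{lem:g}}\label{app:g}

By~\eqref{eq:chi} and symmetry, $\chi_\pm$ are probabilities. They satisfy $\chi_-\le\chi_+$ when $\delta\ge0$, and $\omega>0$. This proves the first claim.

Let $\bar\chi=(\chi_++\chi_-)/2$ and $u_1=\tanh((H-1)\mu)$. Since $\tanh$ is increasing and concave on $[0,\infty)$, we have $(H-1)u/H\le u_1\le u$. The average of the two numbers $(\cosh\mu\pm\delta\sinh\mu)^{-1}$ is $\cosh\mu/(\cosh^2\mu-\delta^2\sinh^2\mu)$, which lies between $1/\cosh\mu$ and $\cosh\mu$. Therefore
\begin{align*}
\bar\chi-\frac12&\ge\frac{\cosh L\mu-\cosh\mu}{2\sinh L\mu}=\frac{uu_1}{u+u_1}\ge\frac{H-1}{L}\,u,\\
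\bar\chi-\frac12&\le\frac{\cosh L\mu\cosh\mu-1}{2\sinh L\mu\cosh\mu}=\frac{u\sinh2H\mu+u_1\sinh(2(H-1)\mu)}{2\,[\sinh2H\mu+\sinh(2(H-1)\mu)]}\le\frac u2 .
\end{align*}

The integers $1,\ldots,L$ have mean $H$, so Jensen's inequality gives $\omega\le c(1-e^{-2H\mu})/u=2c/(1+u)$. Hence $\bar g=\bar\chi\omega\le c$.

For the lower bound, sum the geometric series in $\omega$ and use $u\coth\mu\le H$:
\[
1-u\omega=\frac{1-e^{-4H\mu}}{2H(1-e^{-2\mu})}=\frac{u(1+\coth\mu)}{H(1+u)^2}\le\frac{1+u/H}{(1+u)^2}.
\]
Thus $\omega\ge(L/H+u)/(1+u)^2$. Since $L\ge H$,
\[
\bar g\ge\frac{(2-\frac1H)+(3-\frac2H)u+(1-\frac1L)u^2}{2(1+u)^2}\ge\frac{2+u}{2(1+u)}-\frac1{2H}=c-\frac{u}{2(1+u)}.
\]
This completes the proof. \qed

\end{document}
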